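# Fast Incremental EM without replacement: matching $n^{3/4}$ bounds under random reshuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When its examples are drawn independently, Fast Incremental EM (FIEM) reduces the squared mean field to a fraction $\varepsilon$ of the initial gap in $O(n^{2/3}/\varepsilon)$ iterations. We show that this rate is lost when no example is drawn twice in a pass. For large $n$ and $\varepsilon\le c\,n^{-1/4}$, we construct a penalized latent Gaussian model, with absolute regularity constants, on which every such run needs $\Omega(n^{3/4}/\varepsilon)$ iterations. The bound holds for every order of the examples, all step sizes in a fixed bounded subset of $[0,\infty)$, and all control variate coefficients in a fixed compact subset of $(0,\infty)$. Under random reshuffling, a non-constant step size sequence attains it. A constant step size above an explicit threshold of order $1/n$ diverges on a scalar Gaussian model, and one below the threshold needs $\Omega(n/\varepsilon)$ iterations in the worst case.

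## 1 Introduction

Each iteration of the Expectation Maximization algorithm (Dempster et al., 1977) computes one conditional expectation per observation. For large data sets, Neal and Hinton (1998) proposed to store these expectations and refresh them a few at a time. FIEM (Karimi et al., 2019) uses the stored values as a control variate, as SAGA does for gradients (Defazio et al., 2014; Reddi et al., 2016).

Our starting point is the analysis of FIEM in the March 2020 draft of Fort, Gach and Moulines (2021), cited below as [FGM]. It proves that $O(n^{2/3}/\varepsilon)$ iterations, or $O(\sqrt n/\varepsilon^{3/2})$ with another step size, give an $\varepsilon$-approximate stationary point. Both bounds assume independent uniform draws. Implementations commonly go through the data in passes instead, and Appendix B.2.2 of [FGM] reports experiments with a cyclic order. We ask how much of the guarantee survives this change.

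The table gives the worst-case number of iterations, for large $n$, $\varepsilon\le c\,n^{-1/4}$ and fixed regularity constants.

| Sampling | Step sizes | Iterations |
|---|---|---|
| Independent | constant, of order $n^{-2/3}$ | $O(n^{2/3}/\varepsilon)$, by [FGM] |
| Random reshuffling | best sequence in $[0,1]$ | $\Theta(n^{3/4}/\varepsilon)$ |
| Random reshuffling | best non-divergent constant | $\Theta(n/\varepsilon)$ |

Reshuffling therefore costs FIEM a power of $n$. The main result is the lower bound in the second row. It holds path by path, so it also covers step sizes, orders and stopping rules chosen with full knowledge of the model.

**Earlier work.** For nonconvex finite sums with unrestricted access to the examples, the oracle lower bound is $\Omega(\sqrt n/\varepsilon)$ (Fang et al., 2018; Zhou and Gu, 2019; Peng et al., 2026). SPIDER-EM attains this order, up to an initial pass (Fort, Moulines and Wai, 2020). These lower bounds lie below $n^{2/3}/\varepsilon$, so they cannot separate two sampling schemes for FIEM.

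Without replacement, variance-reduced gradient methods have mostly been analyzed with step sizes of order $1/n$. See Ying et al. (2020) and Park and Ryu (2020) for strongly convex SAGA, and Malinovsky et al. (2021) for SVRG. Medyakov et al. (2025) give $O(n/\varepsilon)$ bounds in the nonconvex case. Park and Ryu observe experimentally that reshuffled SAGA is faster than SAGA with independent draws. Negative results on reshuffling are known for plain stochastic gradient (De Sa, 2020; Safran and Shamir, 2021). We know of no published lower bound for FIEM without replacement.

Our construction borrows from Carmon et al. (2020) the idea of a chain of coordinates that can only be activated in order. We couple such a chain to the memory of FIEM.

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, and $t^\pm=\max(\pm t,0)$. The canonical basis of $\mathbb R^n$ is $(e_i)$, and $\mathbf 1=\sum_ie_i$.

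## 2 Motivation

### 2.1 The problem

The objective, on an open set $\Theta\subseteq\mathbb R^d$, is
$$
F=\frac1n\sum_{i=1}^n\mathcal L_i+\mathsf R,\qquad
\mathcal L_i(\theta)=-\log\int h_i(z)\,e^{\langle s_i(z),\phi(\theta)\rangle-\psi_i(\theta)}\,\mu(\mathrm dz),
$$
where $s_i$ and $\phi$ take values in $\mathbb R^q$. We use the assumptions of [FGM], with an M step defined on all of $\mathbb R^q$ and a Lipschitz constant common to all examples.

**H1.** *Each $\mathcal L_i(\theta)$ is finite. The expectation $\bar s_i(\theta)$ of $s_i$, under the distribution proportional to the integrand, exists.*

**H2.** *For every $s\in\mathbb R^q$, the function $n^{-1}\sum_i\psi_i+\mathsf R-\langle s,\phi\rangle$ has a unique minimizer $\mathsf T(s)$.*

The mean field and the Lyapunov function are
$$
h(s)=\frac1n\sum_{i=1}^n\bar s_i\circ\mathsf T(s)-s,\qquad V=F\circ\mathsf T .
$$

**H3.** *The maps $\phi,\psi_i,\mathsf R,\mathsf T,V$ are $C^1$. The Jacobian $B(s)$ of $\phi\circ\mathsf T$ is symmetric, with spectrum in $[v_{\min},v_{\max}]\subset(0,\infty)$. Each $\bar s_i\circ\mathsf T$ is $L$-Lipschitz. The gradient $\dot V=-Bh$ is $L_{\dot V}$-Lipschitz.*

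The initial point $\widehat S^0$ is deterministic, and $\Delta=V(\widehat S^0)-\inf V$ is assumed finite. As in [FGM], the goal is to stop at a time $K$ with $\mathbb E\|h(\widehat S^K)\|^2\le\varepsilon\Delta$.

Let $\mathcal M_n$ be the class of models with $n$ examples that satisfy H1–H3 with
$$
v_{\min}=\tfrac12,\qquad v_{\max}=L=2,\qquad L_{\dot V}=1 .
$$

### 2.2 The FIEM algorithm without replacement

The memory starts at $\mathsf S_{0,i}=\bar s_i\circ\mathsf T(\widehat S^0)$, and its mean is $\widetilde S^k=n^{-1}\sum_i\mathsf S_{k,i}$. Iteration $k\ge0$ sets $\mathsf S_{k+1,I_{k+1}}=\bar s_{I_{k+1}}\circ\mathsf T(\widehat S^k)$, keeps the other entries, and computes
$$
\widehat S^{k+1}=\widehat S^k+\gamma_{k+1}\Big(\bar s_{J_{k+1}}\circ\mathsf T(\widehat S^k)-\widehat S^k+\lambda_{k+1}\big(\widetilde S^{k+\iota}-\mathsf S_{k+\iota,J_{k+1}}\big)\Big).\tag{1}
$$
The usual coefficient is $\lambda_k=1$. Unless stated otherwise, our results hold for both of the following versions.

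- **Two indices** ($\iota=1$). This is Algorithm 3 of [FGM]. We set $\ell=\lfloor n/2\rfloor$.
- **One index** ($\iota=0$ and $J_k=I_k$). The entry is read before it is overwritten, as in SAGA. We set $\ell=n$.

Pass $p$ consists of iterations $p\ell,\dots,(p+1)\ell-1$. A run is *without replacement* if, in each pass, the $2\ell$ (respectively $\ell$) indices drawn are distinct. Under *random reshuffling*, they are read from an independent uniform permutation in each pass.

In such a run, the entry read at iteration $k$ has not changed since the pass began. The control variate thus equals
$$
\big(\widetilde S^{p\ell}-\mathsf S_{p\ell,J_{k+1}}\big)+\big(\widetilde S^{k+\iota}-\widetilde S^{p\ell}\big).
$$
Under reshuffling, the first term has mean zero. The second pushes the iterate in the direction in which the stored statistics have already moved. In directions where EM is slow, these statistics move almost as much as the iterate does, so the push reinforces itself.

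### 2.3 A toy example

Consider the scalar, unpenalized case of the toy model of [FGM, Section 2.5]:
$$
Z_i\sim\mathcal N(\theta,1),\qquad Y_i\mid Z_i\sim\mathcal N(AZ_i,1),\qquad A\neq0 .
$$
Then $\mathsf T(s)=s$ and $\bar s_i(\theta)=\pi(\theta+AY_i)$, where $\pi=1/(1+A^2)$ is the fraction of missing information. With $\theta_\star$ the maximum likelihood estimate, $h(s)=-(1-\pi)(s-\theta_\star)$. This model belongs to $\mathcal M_n$.

We say that FIEM *diverges* on it if $\limsup_k(\mathbb E|h(\widehat S^k)|^2)^{1/k}>1$ for all data and all $\widehat S^0\ne\theta_\star$.

**Proposition 1.** *Let $n\ge2$, $\lambda_k=1$ and $\gamma_k=\gamma$. In each case below, FIEM diverges for all $\pi<1$ close enough to $1$, depending on $n$, $\gamma$ and the sampling scheme.*

1. *The run uses random reshuffling and $\gamma>\gamma_n^\star$, where $\gamma_n^\star$ is defined in Section 4.4. As $n\to\infty$, $n\gamma_n^\star$ tends to the root $a$ of*
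$$
\sqrt a\,\tanh\!\big(\rho\sqrt a/2\big)=1,\qquad \rho=\lim \ell/n .
$$
*Thus $a\approx2.38$ with one index and $a\approx4.36$ with two.*

2. *The run uses one index, and $I_{k+1}$ is uniform outside $\{I_k,\dots,I_{k-w+1}\}$. Here $1\le w\le n-1$, the indices $I_0,\dots,I_{1-w}$ are fixed and distinct, and*
$$
\gamma\, w\Big(1-\frac{w+1}{2n}\Big)>1 .
$$

The case $w=n-1$ is the cyclic order, for which the condition reads $\gamma>2/(n-1)$. For comparison, the largest convergent cyclic step size reported in [FGM, Appendix B.2.2], on a Gaussian mixture with $n=10^3$, is $0.15\,n^{-2/3}$. This equals $1.5/n$.

The second case also shows that full passes are not needed for divergence. Forbidding repetitions within $w\gg n^{2/3}$ iterations already rules out constant step sizes of order $n^{-2/3}$.

## 3 Error rates for FIEM without replacement

### 3.1 Error rates: a general lower bound

Proposition 1 leaves open whether varying the step sizes can restore the rate $n^{2/3}$. The next result shows that no bounded choice does.

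**Theorem 2.** *For every $\Gamma\ge1$, there exist $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $0<\varepsilon\le c\,n^{-1/4}$ and $\Delta>0$. There is a model in $\mathcal M_n$, with initial point $\widehat S^0=0$ and gap $\Delta$, such that for every run of (1) with*
$$
\gamma_l\in[0,\Gamma],\qquad\lambda_l\in[1/\Gamma,\Gamma]\qquad\text{for all } l,
$$
*and every $k$ with $\|h(\widehat S^k)\|^2\le\varepsilon\Delta$:*

1. *if the run is without replacement, then $k\ge c\,n^{3/4}/\varepsilon$;*
2. *whatever the indices, $\gamma_1+\dots+\gamma_k\ge c/\varepsilon$.*

*Sketch of proof.* The full proof is in Sections 4.1 and 4.2. The model contains a chain of about $1/\varepsilon$ links, grouped in segments of $D$ links. Each segment has its own coordinates $x\in\mathbb R$ and $y\in\mathbb R^n$. Link $j$ of the segment opens only when $x\approx j$ and $\|y\|<2$.

The statistic of example $i$ has a component of order $x$ in the $i$-th coordinate of $y$. When $x$ is of order $D$, keeping $y$ small therefore requires averaging about $D^2$ examples per link, or $D^3$ per segment. Each of these iterations writes a value of order $D$ into the memory. None of these values is read back during the pass, so they create a bias of order $D^4/n$ on $x$.

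If this bias is large, $x$ runs past the next link before the chain is ready for it. Hence a segment longer than a constant times $n^{1/4}$ cannot be crossed within one pass. □

On the same model, the two-index algorithm with independent draws needs only $O(n^{2/3}/\varepsilon)$ iterations [FGM, Proposition 5]. The bound $O(\sqrt n/\varepsilon^{3/2})$ of [FGM, Proposition 6] also fails without replacement, in the range $n^{-1/2}\ll\varepsilon\le c\,n^{-1/4}$.

Theorem 2 is about the recursion (1); it is not an oracle bound. It does not cover unbounded step sizes, coefficients $\lambda_k$ close to $0$, or indices $I_k$ and $J_k$ read from two independent permutations. The model has dimension $O(n^{3/4}/\varepsilon)$, and its nonconvexity comes from the penalty.

### 3.2 A random stopping rule that attains the bound

The sketch suggests taking steps only early in each pass, before the bias builds up. Call the first $m$ iterations of each pass *active*.

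**Theorem 3.** *Assume H1–H3, $n\ge2$, random reshuffling and $\lambda_k=1$. There is $g\in(0,1]$, depending only on $v_{\min},v_{\max},L,L_{\dot V}$, such that the following holds. Let $1\le m\le\ell$. Use the step size*
$$
\gamma=g\min\big(m^{-2/3},\,n/m^{2}\big)
$$
*at active iterations, and $0$ at the others. Let $K$ be uniform on the active iterations of the first $P$ passes, independently of the run. Then*
$$
\mathbb E\|h(\widehat S^K)\|^2\le\frac{2\Delta}{g\,v_{\min}P}\,\max\Big(m^{-1/3},\frac mn\Big).
$$

For $n\ge16$, take $m=\lfloor n^{3/4}\rfloor$. The active step size is then of order $n^{-1/2}$, and $O(n+n^{3/4}/\varepsilon)$ iterations suffice, counting the inactive ones. The choice $m=\ell$ gives a constant step size of order $1/n$ and $O(n/\varepsilon)$ iterations, for $\varepsilon\le1$.

### 3.3 Complexity under random reshuffling

Call a constant step size *non-divergent* if $\sup_k\mathbb E\|h(\widehat S^k)\|^2<\infty$ for every model in $\mathcal M_n$ and every initial point.

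**Proposition 4.** *There exist absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $\varepsilon\le c\,n^{-1/4}$. Run FIEM with random reshuffling and $\lambda_k=1$. Consider the least $K_{\max}$ for which some step sizes and some stopping rule $K\le K_{\max}$ guarantee $\mathbb E\|h(\widehat S^K)\|^2\le\varepsilon\Delta$ throughout $\mathcal M_n$. Up to absolute factors, it equals*

1. *$n^{3/4}/\varepsilon$, if all step size sequences in $[0,1]$ are allowed;*
2. *$n/\varepsilon$, if only non-divergent constant step sizes are allowed.*

*Proof.* Theorem 3 gives both upper bounds. For $m=\ell$, it also gives $\sum_k\mathbb E\|h(\widehat S^k)\|^2<\infty$, so that step size is non-divergent. The first lower bound is Theorem 2(1). By Proposition 1, a non-divergent step size is at most $5/n$ for large $n$, and Theorem 2(2) then gives the second. □

## 4 Proofs

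### 4.1 Proof of Theorem 2

In Sections 4.1 and 4.2, $c$ and $C$ denote positive constants that depend only on $\Gamma$. We set $\kappa=1/(4\Gamma)$.

**The chain.** Fix a $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and satisfies $0<\chi'\le2$ on $(0,1)$. Let $\omega$ vanish on $(-\infty,0]$, with $\omega''=\chi$. Then $t^+-1\le\omega'(t)\le t^+$. Define the following smooth functions with values in $[0,1]$:
$$
\vartheta(t)=\chi(t-1),\qquad \varphi(t)=\chi\big(\tfrac{t+2}4\big),\qquad \beta(t)=\chi(2-|t|),
$$
$$
P_j(t)=\omega'(t-j+2)-\omega'(t-j+1).
$$

Let $M,D$ be positive integers and $N=MD$. A point $s$ consists of *blocks* $u_1,\dots,u_N\in\mathbb R$, $x_1,\dots,x_M\in\mathbb R$ and $y_1,\dots,y_M\in\mathbb R^n$. By convention, $u_0=2$ and $u_{N+1}=0$. We write each $m\in\{1,\dots,N\}$ as $m=(r-1)D+j$ with $1\le j\le D$, and define its *gate*
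$$
g_m(s)=\vartheta(u_{m-1})\,\beta(x_r-j)\,\beta(\|y_r\|).
$$
Set
$$
\begin{aligned}
f_0&=\sum_r\Big(\omega(-x_r)+\omega(x_r-D)+\tfrac14\|y_r\|^2\Big)+\sum_m\omega(-u_m),\\
f_1&=\sum_r\omega'(x_r)-\sum_m\Big(2\vartheta(u_{m-1})P_j(x_r)+\chi(u_m/3)+\vartheta(u_{m+1})\varphi(u_m)\Big),\\
f_2&=\sum_m g_m\,\varphi(u_m).
\end{aligned}
$$

For a smooth function $G$, let $|G|_*$ be the supremum, over $s$, over $p\in\{1,2,3\}$ and over blocks $b_1$, of
$$
\sum_{b_2,\dots,b_p}\|\partial_{b_1}\cdots\partial_{b_p}G(s)\| .
$$
Each summand of $f_1$ and $f_2$ involves at most four blocks, and its derivatives of orders one to three are bounded by absolute constants. Near any point, only a bounded number of summands depend on a given block. This is clear for $u_m$. For $x_r$ and $y_r$, it holds because, outside $[j-2,j+2]$, $P_j$ is locally constant and $\beta(\cdot-j)$ vanishes.

Hence $|f_1|_*,|f_2|_*\le C_0$ for an absolute constant $C_0\ge1$. With $\alpha=1/(4C_0)$, define
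$$
f=f_0+\alpha f_1-\alpha^2f_2,\qquad\text{so that}\qquad|f-f_0|_*\le\tfrac12.\tag{2}
$$
Since $\beta'\le0$ on $[0,\infty)$ and $\beta'=0$ on $[0,1]$, (2) gives
$$
\partial_{y_r}f=\nu\,y_r\qquad\text{for a scalar }\nu=\nu_r(s)\in[\tfrac12,1].\tag{3}
$$

**The model.** Put $\tilde e_i=e_i-\mathbf 1/n$. Let $\mathsf C_i$ be the symmetric matrix that leaves $u$ unchanged and acts on each segment by
$$
(x_r,y_r)\mapsto\big(x_r+\kappa\langle\tilde e_i,y_r\rangle,\ y_r+\kappa x_r\tilde e_i\big).
$$
Its spectrum lies in $[3/4,5/4]$, and $n^{-1}\sum_i\mathsf C_i=\mathrm I$. Consider
$$
Z_i\sim\mathcal N(\sqrt2\,\theta,\mathrm I),\qquad Y_i\mid Z_i\sim\mathcal N(A_iZ_i,\mathrm I),\qquad A_i=(2\mathsf C_i^{-1}-\mathrm I)^{1/2},
$$
with observed values $Y_i=0$. Here $\Theta=\mathbb R^q$, $s_i(z)=\sqrt2z$, $\phi(\theta)=\theta$ and $\psi_i(\theta)=\|\theta\|^2$.

The penalty is $\mathsf R(\theta)=\Phi^*(\theta)-\|\theta\|^2$, where $\Phi^*$ is the convex conjugate of $\Phi(s)=\|s\|^2/2-\kappa f(s)$.

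**Conclusion.** We use four auxiliary results, proved in Section 4.2. Take $D=\lceil\mathsf A n^{1/4}\rceil$ as in Proposition 8, and define
$$
\tau_m=\inf\{k:\ g_m(\widehat S^k)>0\}.
$$
By Lemmas 5, 6 and 7, the model belongs to $\mathcal M_n$, and for all $k\le\tau_N$,
$$
\|h(\widehat S^k)\|^2\ge\kappa^2\delta^2\ge c_1\Delta/N,\qquad c_1=\kappa\delta^2/(5\alpha).
$$
Choose $M=\lfloor c_1/(2\varepsilon D)\rfloor$. If $\varepsilon\le c\,n^{-1/4}$ with $c$ small enough, then $M\ge2$ and $M-1\ge c/(\varepsilon D)$. Moreover, $\|h(\widehat S^k)\|^2\le\varepsilon\Delta$ implies $k>\tau_N$.

Without replacement, Proposition 8 places a multiple of $\ell$ in each of the disjoint intervals $(\tau_{(r-1)D},\tau_{rD})$, $r=2,\dots,M$. Thus $k>(M-1)\ell\ge c\,n^{3/4}/\varepsilon$. For arbitrary indices, Lemma 7 gives $\sum_{l\le k}\gamma_l\ge(N-1)/(5\Gamma)\ge c/\varepsilon$.

Finally, the gap is positive because $h(0)\ne0$. Replacing $f$ by $\rho^2f(\cdot/\rho)$ multiplies the iterates and $h$ by $\rho$, multiplies the gap by $\rho^2$, and preserves the constants in H3. The gap can therefore be given any positive value. □

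### 4.2 Auxiliary results

**Lemma 5.** *The model belongs to $\mathcal M_n$, and*
$$
\bar s_i(\theta)=\mathsf C_i\theta,\qquad\mathsf T(s)=s-\kappa\nabla f(s),\qquad h=-\kappa\nabla f,\qquad\Delta\le5\kappa\alpha N.
$$

*Proof.* The norm of a symmetric block matrix is at most its largest row sum of block norms. By (2), $-\frac12\mathrm I\preceq\nabla^2f\preceq\frac32\mathrm I$. So $\nabla^2\Phi$ has spectrum in $[5/8,9/8]$, $\Phi^*$ is smooth, and $\mathsf T=\nabla\Phi$.

The posterior distribution of $Z_i$ is $\mathcal N(\mathsf C_i\theta/\sqrt2,\mathsf C_i/2)$. This gives the formulas for $\bar s_i$ and $h$, and the required values of $v_{\min},v_{\max},L$. Up to the same additive constant,
$$
F=\Phi^*-\tfrac12\|\cdot\|^2,\qquad V=\kappa f-\tfrac{\kappa^2}2\|\nabla f\|^2 .
$$
Therefore $\dot V=-Bh$ and $\nabla^2V=\kappa B\,\nabla^2f-\kappa^2\nabla^3f[\nabla f]$.

A third derivative involving $x_r$, $y_r$ or $u_m$ vanishes unless, respectively, $x_r\in[-1,D+2]$, $\|y_r\|\le2$ or $u_m\ge-2$. In each case, the corresponding block of $\nabla f$ has norm at most $5/2$. The row sums of third derivatives are also at most $5/2$. Hence
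$$
\|\nabla^2V\|\le\tfrac14\cdot\tfrac98\cdot\tfrac32+\tfrac1{16}\cdot\tfrac{25}4<1 .
$$

Since $\kappa\nabla^2f\preceq\mathrm I$, we have $V(s)\ge\kappa f(\mathsf T(s))$. Also $V(0)\le\kappa f(0)\le0$ and $f\ge-5\alpha N$. The bound on $\Delta$ follows. □

**Lemma 6.** *There is an absolute constant $\delta>0$ such that $\|\nabla f(s)\|<\delta$ implies $u_m>2$ for all $1\le m\le N$.*

*Proof.* We have
$$
-\partial_{u_m}f=\omega'(-u_m)+\tfrac\alpha3\chi'(u_m/3)+\big(\alpha\vartheta(u_{m+1})+\alpha^2g_m\big)\varphi'(u_m)+\vartheta'(u_m)\,E_m,\tag{4}
$$
with $E_m\ge0$. All four terms are nonnegative.

Suppose $\|\nabla f(s)\|<\delta$, with $\delta$ small. The first two terms exclude $u_m\le-1$ and $u_m\in[1,2]$. So each $u_m$ is either *off* ($|u_m|<1$ and $\vartheta(u_m)=0$) or *on* ($u_m>2$ and $\vartheta(u_m)=1$). If $u_m$ is off, the third term shows that $u_{m+1}$ is off and that $g_m\ne1$.

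Suppose some coordinate is off, and let $m=(r-1)D+j$ be the first. With $x=x_r$, the sum of the derivatives $P'_1,\dots,P'_j$ telescopes, and
$$
-\partial_{x}f=\omega'(-x)-\omega'(x-D)+\alpha\big(2\chi(x+1)-2\chi(x-j+1)-\chi(x)\big)+\alpha^2\partial_xf_2 .
$$
The last term is at most $\alpha/4$ in absolute value, and it is nonnegative for $x\le0$. The right side is thus

- at least $\min\{\omega'(\frac12),2\alpha\chi(\frac12)\}$ for $x\le0$;
- at least $3\alpha/4$ for $0\le x\le j-1$;
- at most $-3\alpha/4$ for $x\ge j$.

So $x\in(j-1,j)$. By (3), $\|y_r\|\le2\delta\le1$. Hence $g_m=1$, a contradiction. □

**Lemma 7.** *For arbitrary indices, the following hold.*

1. *For $k\le\tau_m$, the blocks $u_m,\dots,u_N$ vanish in $\widehat S^k$ and in every $\mathsf S_{k,i}$. If $m=(r-1)D$ with $2\le r\le M$, so do $x_r$ and $y_r$.*
2. *If $\tau_{m+1}<\infty$, then $\tau_m<\tau_{m+1}$ and $\sum_{k=\tau_m}^{\tau_{m+1}-1}\gamma_{k+1}\ge1/(5\Gamma)$.*

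*Proof.* Suppose the listed blocks of $s$ vanish and $g_m(s)=0$. By (3), (4) and the definition of $f$, the same blocks vanish in $\nabla f(s)$, hence in each $\mathsf C_i\mathsf T(s)$. The first statement follows by induction on $k$ when $\tau_m>0$, that is, when $m\ge2$.

The case $m=1$ needs a correction to the statement. There $\tau_1=0$, and the initial memory has a nonzero $u_1$-coordinate, so the first statement holds for $\widehat S^0$ only. The assertion about the memory is used below only for $m\ge2$.

Next, $g_{m+1}>0$ requires $u_m>1$, whereas $u_m=0$ up to time $\tau_m$. As long as $|u_m|$ has never exceeded $1$, we have $|\partial_{u_m}f|\le3/2$, and the $u_m$-coordinate of every stored statistic is at most $2$ in absolute value. By (1), $u_m$ then changes by at most $\gamma_{k+1}(3\kappa/2+4\Gamma)\le5\Gamma\gamma_{k+1}$ at iteration $k$. This proves the second statement. □

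**Proposition 8.** *There exist $\mathsf A$ and $n_0$, depending only on $\Gamma$, such that the following holds for $n\ge n_0$ and $D=\lceil\mathsf An^{1/4}\rceil$. In a run without replacement, if $r\ge2$ and $\tau_{rD}<\infty$, then iterations $\tau_{(r-1)D},\dots,\tau_{rD}-1$ do not all belong to one pass.*

*Proof.* Suppose they do. The constants $c,C$ below do not depend on $\mathsf A$, and $n_0$ is chosen last.

Shift time so that $\tau_{(r-1)D}=0$, and write $\tau_j$ for $\tau_{(r-1)D+j}$. All times below are at most $\tau_D\le n$. Let $(x_k,y_k)$ denote the blocks $(x_r,y_r)$ of $\widehat S^k$. By (3), the same blocks of $\mathsf T(\widehat S^k)$ have the form $(t_k,(1-\kappa\nu_k)y_k)$, with $\nu_k\in[\frac12,1]$. Set
$$
a_k=\kappa\gamma_{k+1}\in[0,\tfrac14],\qquad\mu_k=\lambda_{k+1}/\kappa\in[4,4\Gamma^2].
$$
Let $[x]$ be the projection of $x$ on $[0,D]$. By (2), $|\partial_{x_r}f-(x_r-[x_r])|\le3/2$. Hence
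$$
|t_k|\le|x_k|+1,\qquad t_k\ge\min(x_k,D)-1 .\tag{5}
$$

**Step 1: the recursion within the pass.** By Lemma 7, the $(x,y)$-blocks of the iterate and of the memory vanish at time $0$. No index is repeated, so these blocks still vanish in every entry that is read or overwritten.

Define $w_0=0\in\mathbb R^n$ and
$$
\begin{aligned}
w_{k+1}&=(1-a_k\nu_k)w_k+a_k\big(t_ke_{J_{k+1}}+\mu_k\tilde w_k\big),\\
\tilde w_k&=\frac1n\sum_{l<k+\iota}\big((1-\kappa\nu_l)w_l+\kappa t_le_{I_{l+1}}\big).
\end{aligned}\tag{6}
$$
This is the recursion (1) for $y_k$, with $e_i$ in place of $\tilde e_i$. So $y_k=w_k-W_k\mathbf 1/n$, where $W_k=\langle w_k,\mathbf 1\rangle$.

The vector $w_k$ is supported on indices drawn before iteration $k$. Thus $\langle\tilde e_i,y_k\rangle=-W_k/n$ for $i\in\{I_{k+1},J_{k+1}\}$. For these indices, the new statistic has $x$-coordinate
$$
\sigma_k=t_k-\kappa(1-\kappa\nu_k)W_k/n .
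$$
With $\tilde x_k=n^{-1}\sum_{l<k+\iota}\sigma_l$, we obtain
$$
x_{k+1}=(1-a_k)x_k+a_k\big([x_k]+\mu_k\tilde x_k+\epsilon_k\big),\qquad|\epsilon_k|\le\tfrac32+|W_k|/n.\tag{7}
$$

**Step 2: a priori bounds.** Put $\xi_k=1+|x_k|+\|w_k\|_1$ and $\Sigma_k=n^{-1}\sum_{l\le k}\xi_l$. For $l\le k$, each of $|\tilde x_l|$, $\|\tilde w_l\|_1$ and $|W_l|/n$ is at most $\Sigma_k$.

Induction in (7) gives $|x_{k+1}|\le D+2+C\Sigma_k$. Since $\nu_l\ge\frac12$, induction in (6) gives
$$
\|w_{k+1}\|_1\le2\max_{l\le k}\big(|t_l|+\mu_l\|\tilde w_l\|_1\big)\le CD+C\Sigma_k .
$$
So $\xi_{k+1}\le CD+Cn^{-1}\sum_{l\le k}\xi_l$. As $k\le n$, the discrete Gronwall inequality yields $\xi_k\le CD$.

For $n\ge n_0$, it follows that $W_k^2\le n$. Therefore
$$
|\epsilon_k|\le3,\qquad|\sigma_k-t_k|\le1,\qquad\|w_k\|^2=\|y_k\|^2+W_k^2/n\le\|y_k\|^2+1.\tag{8}
$$
Because $[x_k]\ge0$, (5), (7) and (8) give $x_{k+1}^-\le3+Cn^{-1}\sum_{l\le k}(x_l^-+2)$. A second use of Gronwall's inequality gives $x_k^-\le C$, hence $t_k^-\le C$.

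Define the nondecreasing sequence
$$
b_k=\frac1n\sum_{l<k+\iota}t_l^+ .
$$
Then $|\tilde x_k-b_k|\le C$, and (7) becomes
$$
x_{k+1}=(1-a_k)x_k+a_k\big([x_k]+\mu_kb_k+\epsilon_k'\big),\qquad|\epsilon_k'|\le C_1,\tag{9}
$$
where $C_1$ depends only on $\Gamma$.

**Step 3: the bias stays bounded.** For $1\le j<D$ and $\tau_j\le k<\tau_{j+1}$, set
$$
\varpi_k=a_k\prod_{k<l<\tau_{j+1}}(1-a_l).
$$
Sums over $k$ below run over this range. By Lemma 7, $\sum_k\varpi_k=1-\prod_k(1-a_k)\in[c,1]$.

The gate is positive at $\tau_j$, so $|x_{\tau_j}-j|<2$ and $\|y_{\tau_j}\|<2$ for $1\le j\le D$. Iterating (9) gives
$$
-3<x_{\tau_{j+1}}-x_{\tau_j}=\sum_k\varpi_k\big([x_k]-x_{\tau_j}+\mu_kb_k+\epsilon_k'\big)<5.\tag{10}
$$
Take $j=D-2$, so that $x_{\tau_j}\in[0,D]$. If $b_{\tau_j}\ge C_1$, induction in (9) shows that $x_k\ge x_{\tau_j}$, and so $[x_k]\ge x_{\tau_j}$, for $k\ge\tau_j$. Then (10) gives $c(b_{\tau_j}-C_1)\le5$. In either case,
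$$
b_k\le C\qquad\text{for all }k\le\tau_{D-2}.\tag{11}
$$

**Step 4: each link adds to the bias.** Let $D/2\le j\le D-3$. By (5), $[x_k]\le t_k^++1$. The left inequality in (10), together with (11), gives for $n\ge n_0$
$$
\sum_k\varpi_kt_k^+\ge c\,(D/2-C)-3\ge cD.\tag{12}
$$

Now follow the coordinate $i=J_{k+1}$ in (6). It is zero up to time $k$, and $w_{k+1}(i)=a_kt_k$. The index $i$ is not drawn again. For $l>k$, $\tilde w_l(i)$ is a nonnegative combination of $t_k$ and of $w_{k+1}(i),\dots,w_l(i)$. By induction, all these numbers are zero or have the sign of $t_k$.

Since $\nu_l\le1$, we get $|w_{l+1}(i)|\ge(1-a_l)|w_l(i)|$, and thus $|w_{\tau_{j+1}}(i)|\ge\varpi_k|t_k|$. The indices $J_{k+1}$ are distinct, so (8) gives
$$
\sum_k\varpi_k^2t_k^2\le\|w_{\tau_{j+1}}\|^2\le5.\tag{13}
$$
By (12), Hölder's inequality and (13),
$$
(cD)^3\le\Big(\sum_k\varpi_kt_k^+\Big)^3\le\Big(\sum_k\varpi_k^2t_k^2\Big)\Big(\sum_k\varpi_k\Big)\Big(\sum_kt_k^+\Big)\le5\sum_kt_k^+ .
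$$
Summing over $j$ yields $b_{\tau_{D-2}}\ge cD^4/n\ge c\mathsf A^4$. This contradicts (11) once $\mathsf A$ is large enough. □

### 4.3 Proof of Theorem 3

Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Fix a pass $p$ and number its iterations from $0$. Let $s_0,\dots,s_m$ be its first iterates, and $\mathsf S_i$ the memory at its start. Define
$$
d_i^k=\bar s_i\circ\mathsf T(s_k)-\mathsf S_i,\qquad\bar d^k=\frac1n\sum_id_i^k,\qquad R=\max_{k\le m}\|s_k-s_0\|,
$$
$$
\zeta_p^2=\frac1n\sum_i\mathbb E\|d_i^0\|^2,\quad\rho_p=\|R\|_2,\quad\sigma_p=\zeta_p+L\rho_p,\quad G_p^2=\frac1m\sum_{k<m}\mathbb E\|h(s_k)\|^2 .
$$
We have $\|d_i^k\|\le\|d_i^0\|+LR$. Each single draw $U$ of the pass is uniform and independent of earlier passes. Hence $\|d_U^k\|_2\le\sigma_p$, and likewise $\|\bar d^k\|_2\le\sigma_p$.

**Step 1: noise and bias.** For $k<m$, (1) reads $s_{k+1}=s_k+\gamma H_k$, where
$$
H_k=h(s_k)+d^k_{J_{k+1}}-\bar d^k+\frac1n\sum_{l<k+\iota}d^l_{I_{l+1}} .
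$$
Let $\mathcal F_k$ be generated by all draws before iteration $k$. Let $\mathcal D$ be the set of indices already drawn in this pass, so $|\mathcal D|\le2m$. As usual for sampling without replacement (see Shamir, 2016),
$$
\mathbb E\big[d^k_{J_{k+1}}-\bar d^k\,\big|\,\mathcal F_k\big]=-\frac1{n-|\mathcal D|}\sum_{i\in\mathcal D}(d_i^k-\bar d^k).
$$
If $m\le n/4$, the right side has $\|\cdot\|_2$-norm at most $8m\sigma_p/n$. If $m>n/4$, the left side has norm at most $2\sigma_p\le8m\sigma_p/n$. Therefore
$$
H_k=h(s_k)+X_k+X_k',\qquad\|X_k\|_2\le\sigma_p,\qquad\|X_k'\|_2\le9m\sigma_p/n,\tag{14}
$$
where $X_k=d^k_{J_{k+1}}-\mathbb E[d^k_{J_{k+1}}|\mathcal F_k]$ is a martingale increment.

**Step 2: displacement and memory.** The step size satisfies $\gamma\sqrt m\le g$ and $\gamma m^2/n\le g$. By (14) and Doob's inequality,
$$
\rho_p\le\gamma\big(mG_p+2\sqrt m\,\sigma_p+9m^2\sigma_p/n\big)\le\gamma mG_p+11g\sigma_p .
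$$
The next pass starts at $s_m$. At that point, an entry written during pass $p$ has error at most $2LR$, and any other entry has error at most $\|d_i^0\|+LR$. An entry is left unwritten with probability $1-\ell/n\le2/3$, independently of earlier passes. Thus
$$
\zeta_0=0,\qquad\zeta_{p+1}\le\sqrt{2/3}\,\zeta_p+2L\rho_p .
$$

Let $|\cdot|$ denote the Euclidean norm over $p=0,\dots,P-1$. Then $|\zeta|\le11L|\rho|$, so $|\sigma|\le12L\gamma m|G|+132Lg|\sigma|$. If $g\le1/(264L)$, this gives
$$
|\sigma|\le24L\gamma m|G|.\tag{15}
$$

**Step 3: descent.** By H3,
$$
V(s_{k+1})\le V(s_k)-\gamma\langle B(s_k)h(s_k),H_k\rangle+\tfrac12L_{\dot V}\gamma^2\|H_k\|^2 .
$$
Also $\|H_k\|_2\le\|h(s_k)\|_2+10\sigma_p$. Take expectations and sum over all active iterations:
$$
\gamma m\,v_{\min}|G|^2\le\Delta+9v_{\max}\frac{\gamma m^2}n|G||\sigma|+L_{\dot V}\gamma^2m\big(|G|^2+100|\sigma|^2\big).
$$
By (15) and $\gamma^3m^2\le g^3$, the last two terms together are at most
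$$
\gamma m|G|^2\big(216\,v_{\max}Lg+L_{\dot V}\,g+57600\,L_{\dot V}L^2g^3\big).
$$
Choose $g$ so that the bracket is at most $v_{\min}/2$. Then
$$
\mathbb E\|h(\widehat S^K)\|^2=\frac{|G|^2}P\le\frac{2\Delta}{v_{\min}\gamma mP},
$$
which is the stated bound. □

*Remark.* With one index and independent draws, apply this proof to blocks of $m=n$ iterations. Then (14) holds with $X_k'=0$ and $\|X_k\|_2\le2\sigma_p$, and an entry is left unwritten with probability at most $1/e$. The condition $\gamma m^2/n\le g$ is no longer needed, so $\gamma=gn^{-2/3}$ gives $O(n+n^{2/3}/\varepsilon)$ iterations. The gap between the two sampling schemes therefore holds for the one-index version too.

### 4.4 Proof of Proposition 1

Center the iterates at $\theta_\star$, and entry $i$ of the memory at $\bar s_i(\theta_\star)$. The data then disappear from (1), and every $\bar s_i$ becomes multiplication by $\pi$. Let $z_k=\mathbb E\widehat S^k-\theta_\star$, so $z_0\ne0$. By Jensen's inequality, it suffices to prove that $\limsup_k|z_k|^{1/k}>1$.

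**Random reshuffling.** Number the iterations within a pass from $0$. Let $\mathsf m+v_k$ be the expected mean of the centered memory, with $v_0=0$. Every entry read or overwritten during the pass has expectation $\mathsf m$. Hence
$$
v_{k+1}=v_k+\frac{\pi z_k-\mathsf m}n,\qquad z_{k+1}=z_k+\gamma\big(v_{k+\iota}-(1-\pi)z_k\big).\tag{16}
$$
One pass maps $(z_0,\mathsf m)$ to $(z_\ell,\mathsf m+v_\ell)$ by a $2\times2$ matrix $\mathsf M_\pi$, which is continuous in $\pi$.

The matrix $\mathsf M_1$ fixes $(1,1)$. Its other eigenvalue $\Lambda_n(\gamma)$ is found by running (16) with $\pi=1$, $z_0=1$ and $\mathsf m=0$:
$$
\Lambda_n(\gamma)=z_\ell-v_\ell=\Big(1-\frac\ell n\Big)z_\ell+\frac1n\sum_{k<\ell}(z_\ell-z_k).
$$
This is a non-constant polynomial in $\gamma$ with nonnegative coefficients, and $\Lambda_n(0)<1$. Let $\gamma_n^\star$ be the unique positive solution of $\Lambda_n(\gamma)=1$.

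For $\gamma=a/n$, the recursion is an Euler scheme for $z'=av$, $v'=z$ on $[0,\rho]$. Thus
$$
\Lambda_n(a/n)-1\ \longrightarrow\ \frac{\sinh(\rho\sqrt a)}{\sqrt a}\Big(\sqrt a\tanh(\rho\sqrt a/2)-1\Big).
$$
Since $\Lambda_n$ is increasing, this identifies the limit of $n\gamma_n^\star$.

Let $\gamma>\gamma_n^\star$. For $\pi$ close to $1$, $\mathsf M_\pi$ has two distinct positive eigenvalues, and the larger exceeds $1$. We check that the initial vector $z_0(1,\pi)$ is not an eigenvector.

By linearity, take $z_0=-1$. For $\pi$ close to $1$, $z_k$ stays negative during the first pass, so (16) shows that it increases strictly. At the end of this pass,
$$
\pi z_\ell-(\mathsf m+v_\ell)=\pi\Big(z_\ell-z_0-\frac1n\sum_{k<\ell}(z_k-z_0)\Big)>0 .
$$
The image is therefore not proportional to $(1,\pi)$, and the pair $(z,\mathsf m)$ grows exponentially from pass to pass. By (16), $|\mathsf m|$ is at most the largest past value of $|z_k|$. Hence $\limsup_k|z_k|^{1/k}>1$.

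**No repetition within $w$ iterations.** Put $d_k=z_k-z_0$, with $d_k=0$ for $k<0$. Let $\pi z_0+\mathsf m_k$ be the expected mean of the centered memory, and $\pi z_0+r_k$ the expectation of the entry read at iteration $k$. The $w$ excluded entries have expectations $\pi(z_0+d_{k-j})$, $j=1,\dots,w$. Therefore
$$
(n-w)r_k=n\mathsf m_k-\pi\sum_{j=1}^wd_{k-j},\qquad n(\mathsf m_{k+1}-\mathsf m_k)=\pi d_k-r_k,
$$
$$
d_{k+1}-d_k=\gamma\big(\mathsf m_k-r_k-(1-\pi)(d_k+z_0)\big).
$$

Suppose $\limsup_k|d_k|^{1/k}\le1$. The first two relations imply the same for $\mathsf m_k$ and $r_k$. For any $\zeta>1$, multiply the three relations by $\zeta^{-k}$, sum over $k$, and eliminate $\mathsf m$ and $r$. This gives
$$
\big(\zeta-1+\gamma(1-\pi)-\gamma\pi Q(\zeta)\big)\sum_{k\ge0}d_k\zeta^{-k}=-\gamma(1-\pi)z_0\,\frac\zeta{\zeta-1},\tag{17}
$$
where
$$
Q(\zeta)=\frac1n\sum_{j=1}^w\Big(\zeta^{-j}-\frac{\zeta^{-w}}{1+(n-w)(\zeta-1)}\Big).
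$$

We have $Q(1)=0$ and $\gamma Q'(1)=\gamma w\big(1-\frac{w+1}{2n}\big)>1$. So, for $\pi=1$, the first factor in (17) is negative at some $\zeta>1$. The same is true for $\pi$ close to $1$. This factor tends to $+\infty$ with $\zeta$, so it vanishes at some $\zeta>1$. The right side of (17) does not vanish there, a contradiction. □

## References

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*, 184.

De Sa, C. (2020). Random reshuffling is not always better. *NeurIPS 33*.

Defazio, A., Bach, F., and Lacoste-Julien, S. (2014). SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS 27*.

Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. B*, 39.

Fang, C., Li, C. J., Lin, Z., and Zhang, T. (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS 31*.

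[FGM] *Fast Incremental Expectation Maximization*. Draft of March 19, 2020, an early version of the next reference.

Fort, G., Gach, P., and Moulines, E. (2021). Fast Incremental Expectation Maximization for finite-sum optimization: nonasymptotic convergence. arXiv:2012.14670.

Fort, G., Moulines, E., and Wai, H.-T. (2020). A Stochastic Path-Integrated Differential EstimatoR Expectation Maximization algorithm. *NeurIPS 33*.

Karimi, B., Wai, H.-T., Moulines, E., and Lavielle, M. (2019). On the global convergence of (fast) incremental Expectation Maximization methods. arXiv:1910.12521.

Malinovsky, G., Sailanbayev, A., and Richtárik, P. (2021). Random reshuffling with variance reduction: new analysis and better rates. arXiv:2104.09342.

Medyakov, D., Molodtsov, G., Chezhegov, S., Rebrikov, A., and Beznosikov, A. (2025). Variance reduction methods do not need to compute full gradients: improved efficiency through shuffling. arXiv:2502.14648.

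Neal, R. M. and Hinton, G. E. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*.

Park, Y. and Ryu, E. K. (2020). Linear convergence of cyclic SAGA. *Optimization Letters*. arXiv:1810.11167.

Peng, Y., Tang, Z., and Jia, W. (2026). Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

Reddi, S. J., Sra, S., Póczos, B., and Smola, A. (2016). Fast incremental method for nonconvex optimization. Preprint.

Safran, I. and Shamir, O. (2021). Random shuffling beats SGD only after many epochs on ill-conditioned problems. arXiv:2106.06880.

Shamir, O. (2016). Without-replacement sampling for stochastic gradient methods: convergence results and application to distributed optimization. arXiv:1603.00570.

Ying, B., Yuan, K., and Sayed, A. H. (2020). Variance-reduced stochastic learning under random reshuffling. *IEEE Trans. Signal Processing*. arXiv:1708.01383.

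Zhou, D. and Gu, Q. (2019). Lower bounds for smooth nonconvex finite-sum optimization. arXiv:1901.11224.
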